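# Limits of Elementary Initial Guesses for Newton's Method on Two Adjacent Pixels in Impulse Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-phase schemes restore pixels hit by impulse noise by minimizing a functional with the potential $|t|^\alpha$, $1<\alpha<2$. For a single pixel, Chan, Ho and Nikolova gave a formula for an initial guess from which the undamped Newton method always converges. We show that this result does not extend to two adjacent pixels. Let the guess be computed by any program that always halts and uses exact real arithmetic, exponentials, logarithms and comparisons. Such a program can guarantee convergence for all nondegenerate data if and only if $\alpha$ is rational. If $\alpha$ is irrational, and either at most $1.05$ or slightly below $3/2$, then arbitrarily small perturbations of the guess give failure on an open set of data and starting points. The value $3/2$ cannot be increased.

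## 1 Introduction

Impulse noise destroys some pixels of an image and leaves the others intact. Two-phase schemes [7] detect the damaged pixels and then restore them by minimizing the functional of Nikolova [13]. Relaxation reduces the minimization to scalar equations. For the potential $|t|^\alpha$, Chan, Ho and Nikolova [6] found an explicit initial guess from which Newton's method solves each of these equations.

Their experiments need at most nine Newton steps per equation, but between 117 and 1208 relaxation sweeps. It is therefore natural to solve for neighboring noise pixels together, and to ask for an initial guess with the same guarantee. Later work treats the coupled equations by continuation [5], conjugate gradient and quasi-Newton methods [3], or multilevel methods [4]. For related $\ell_\alpha$ problems, convergence is obtained by reweighting or by modified Newton steps with a line search [15, 11, 8]. We know of no extension of the guarantee in [6] to coupled pixels, and of no earlier obstruction to one.

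In this paper we show that there is an obstruction already for two pixels. We allow the guess to be produced by any always halting program built from arithmetic, $\exp$, $\log$ and comparisons. We require convergence only for nondegenerate data, where the Hessian at the minimizer is finite and Newton's method is locally quadratically convergent. Theorem 4 states that such a program exists exactly when $\alpha$ is rational. In particular, no elementary formula valid for all $\alpha$, like the one in [6], exists for two pixels.

The failure in Theorem 4 may be confined to a null set, and Theorem 10 gives a stable version. There the program names a square of admissible starting points, as small as it likes. For every irrational $\alpha<3/2$, errors of a fixed size occur at arbitrarily late steps on open sets of data and admissible starting points. If moreover $\alpha\le1.05$, or $\alpha$ is close to $3/2$, convergence itself fails on an open set. For $\alpha>3/2$ and distinct neighbor values, almost every starting point works. Corollary 11 treats programs that take $\alpha$ as an input and round their output. They fail on an open set of inputs, which therefore includes rational exponents.

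It is classical that Newton's method for minimizing $|t|^\alpha$ diverges when $\alpha<3/2$. This alone is no obstruction, because the algorithm of [6] detects a vanishing difference beforehand. We prove that for two pixels and irrational $\alpha$ this detection is impossible. The proof uses Ax's theorem [1] and the predimension method of Hrushovski, as applied to exponentiation by Zilber [16]. It is related to the failure of quantifier elimination for the real exponential field [9]. McMullen's impossibility theorem [12] is of a different kind: it restricts the iteration, whereas we fix the iteration and allow arbitrary finite preprocessing.

The paper is organized as follows. In §2 we review the restoration step and define the admissible programs. The existence of initial guesses is settled in §3. Failure on open sets is proved in §4, and §5 concludes.

## 2 Review of the Restoration Step

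Throughout, $1<\alpha<2$, $\|\cdot\|$ is the maximum norm, and
$$p=\alpha-1,\qquad q=1-p,\qquad \rho=q/p,\qquad \phi(t)=\mathrm{sgn}(t)|t|^p .$$
Note that $\rho>1$ exactly when $\alpha<3/2$.

The functional in [6] is an $\ell_1$ data-fitting term plus $\beta$ times the sum of $|t|^\alpha$ over the differences $t$ of neighboring pixels. We consider salt pixels and, as in [6], keep the sign of the data-fitting term fixed during the Newton iteration. We write gray levels as $c+\sigma z$ with $\sigma=(\alpha\beta)^{-1/p}$. This removes $\beta$ and does not affect Newton's method.

### 2.1 One pixel

A pixel with neighbors $d_1\le\dots\le d_4$ is restored by solving
$$H(z)\equiv\sum_{j=1}^4\phi(z-d_j)-1=0. \tag{1}$$
The algorithm of [6] first tests whether some $d_j$ is the root. If the root lies in the left half of $(d_j,d_{j+1})$, it starts Newton's method from
$$d_j+\big(-H(d_j)/4\big)^{1/p}. \tag{2}$$
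The other cases use analogous formulas.

### 2.2 Two adjacent pixels

Let $v=(x,y)$ be the values of two adjacent salt pixels, and let $d=(d_1,\dots,d_6)$ be their other neighbors. The functional becomes
$$E(v)=\frac1\alpha\Big(\sum_{j=1}^3|x-d_j|^\alpha+\sum_{j=4}^6|y-d_j|^\alpha+|y-x|^\alpha\Big)-x-y. \tag{3}$$
It has a unique minimizer $v^*$, which is continuous in $(p,d)$. We only use data $d\in(-2,2)^6$. For $\beta\ge1$ these represent neighbors within two gray levels of $c$, so all our examples fit into the usual dynamic range.

Put $g=y-x$, $A(x)=\sum_{j\le3}\phi(x-d_j)-1$ and $B(y)=\sum_{j\ge4}\phi(y-d_j)-1$. Then $v^*$ solves
$$A(x)=\phi(g)=-B(y). \tag{4}$$
The seven differences in (3) vanish on seven *singular lines*. Points off these lines are *regular*, and $d$ is *nondegenerate* if $v^*$ is regular.

At a regular point, the next Newton iterate $v^+$ is determined by
$$A(x)+A'(x)(x^+-x)=J,\quad B(y)+B'(y)(y^+-y)=-J,\quad \phi(g)+\phi'(g)(g^+-g)=J. \tag{5}$$
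Let $a=1/A'(x)$, $b=1/B'(y)$, $r=|g|^q/p$, $n_A=x-aA(x)$ and $n_B=y-bB(y)$. Solving (5) gives
$$x^+=n_A+aJ,\quad y^+=n_B-bJ,\quad g^+=-\rho g+rJ,\quad J=\frac{n_B-n_A+\rho g}{a+b+r}. \tag{6}$$

The quantities $a,b,r$ extend continuously by zero to their singular lines, and the numerator of $J$ vanishes when all three do. Hence $v^+=N(v)$ extends to a map that is jointly continuous in $(p,d,v)$. We write $v_k=N^k(v_0)$.

The iteration *breaks down* if it meets a singular line. By (6), the extended iteration then stays on that line. Thus, for nondegenerate data, a breakdown is a failure whether or not the extension is used.

### 2.3 Procedures

A *procedure* is a finite program with real registers and finitely many real constants. It may apply $+,-,\times,/,\exp,\log$, branch on the sign ($+$, $0$ or $-$) of a register, and loop. This is the model of [2] with $\exp$ and $\log$ added.

A procedure is *terminating* if it halts, without illegal operations, on every $d\in(-2,2)^6$. No bound on its running time is assumed, and the program may depend on $\alpha$. The rule (2) uses only these operations. So does any number of steps of the usual descent or continuation methods.

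## 3 Existence of Initial Guesses for (4)

Let $T$ be the set of $d\in(-2,2)^6$ with distinct entries for which $A$ and $B$ have a common zero $m\notin\{d_1,\dots,d_6\}$ satisfying
$$A''(m)/A'(m)\ne B''(m)/B'(m).$$
For such data, $v^*=(m,m)$. The set $T$ is an analytic hypersurface. It is parametrized by $m$ and the numbers $w_j=\phi(m-d_j)$, subject to
$$w_1+w_2+w_3=w_4+w_5+w_6=1 .$$

For $0<s<1$, the data
$$d^s=(-s,\,s,\,-1,\,-1,\,-1,\,1) \tag{7}$$
have the common zero $0$, where $A''/A'=-q/(2s^{-q}+1)$ and $B''/B'=-q/3$. Perturbing the $w_j$ gives points of $T$ with $m=0$ arbitrarily close to $d^s$.

We will show that no procedure can recognize $T$ when $\alpha$ is irrational. We write td for transcendence degree over $\mathbb R$.

**Ax's theorem** [1, Theorem 3]. *Let $u_1,\dots,u_n$ be germs of real analytic functions that are linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{td}\mathbb R(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ is at least $n$ plus the generic rank of their Jacobian matrix.*

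Fix $\bar d\in T$. For a finite-dimensional $\mathbb Q$-space $V$ of analytic germs on $T$ at $\bar d$, taken modulo constants, put
$$\delta(V)=\operatorname{td}\mathbb R(u,e^u:u\in V)-\dim V .$$
Let $V_0$ be spanned by the coordinates $d_1,\dots,d_6$. Submodularity of td and Ax's theorem give
$$\delta(U+V)+\delta(U\cap V)\le\delta(U)+\delta(V),\qquad \delta(V)\ge5\ \text{ if }V\supseteq V_0. \tag{8}$$

**Lemma 1.** *Let $\alpha$ be irrational. Then $\dim V_0=\delta(V_0)=6$. If $V_0\subseteq V_1\subseteq\dots\subseteq V_n$ satisfy $\dim(V_i/V_{i-1})\le1$ and $\delta(V_i)\le6$ for all $i$, then $\delta(V_i)=6$ for all $i$.*

*Proof.* Let $\lambda_j=\log|m-d_j|$, and let $V^*$ be spanned by the 18 germs $d_j,\lambda_j,p\lambda_j$. We use three facts.

F1. *We have $\dim V^*=18$.* Since $p$ is irrational, it suffices to show that the $d_j$ and $\lambda_j$ are independent over $\mathbb R$ modulo constants. A relation $\sum(c_jd_j+c_j'\lambda_j)=\text{const}$ reads
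$$m\sum c_j+\sum f_j(w_j)=\text{const},\qquad f_j(w)=-c_j\,\mathrm{sgn}(w)|w|^{1/p}+\frac{c_j'}p\log|w| .$$
Substitute $w_3=1-w_1-w_2$ and apply $\partial^2/\partial w_1\partial w_2$. This gives $f_3''=0$ on an interval, so $c_3=c_3'=0$. The other indices are symmetric.

F2. *The 23 germs $d_j,e^{d_j},\lambda_j$ $(1\le j\le6)$ and $m,w_1,w_2,w_4,w_5$ are algebraically independent.* Indeed, $e^{\lambda_j}=\pm(m-d_j)$ and $e^{p\lambda_j}=\pm w_j$. So the field attached to $V^*$ is algebraic over the field generated by these germs. By F1 and (8), its transcendence degree is at least 23. In particular, $\delta(V^*)=5$ and $\delta(V_0)=6$.

F3. *If $u\in V^*\setminus V_0$, then $\delta(V_0+\mathbb Qu)=7$.* We may take $u=\sum(k_j+l_jp)\lambda_j$, with integers $k_j,l_j$ not all zero. Then
$$e^u=\pm\prod_j(m-d_j)^{k_j}w_j^{l_j}.$$
The twelve bases are pairwise nonproportional polynomials of degree one in $m,w_1,w_2,w_4,w_5$. Hence $e^u$ is transcendental over $\mathbb R(d_j,e^{d_j}:j\le6)$. Also, $u$ is a nonzero linear form in the $\lambda_j$. By F2, the transcendence degree is therefore 14, while the dimension is 7.

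Now (8) gives
$$\delta(V_i\cap V^*)\le\delta(V_i)+5-\delta(V_i+V^*)\le\delta(V_i)\le6 .$$
The spaces $V_i\cap V^*$ start at $V_0$ and gain at most one dimension at each step. By F3, the first gain would give $\delta=7$. Thus they all equal $V_0$, and the same inequality yields $\delta(V_i)=6$. ∎

An *expression* is a function obtained from $d_1,\dots,d_6$ and constants by finitely many operations $+,-,\times,/,\exp,\log$. It is analytic on the open set where all these operations are legal.

**Lemma 2.** *Let $\alpha$ be irrational. If an expression defined at $\bar d\in T$ vanishes near $\bar d$ in $T$, then it vanishes near $\bar d$ in $\mathbb R^6$.*

*Proof.* Let $u_1,\dots,u_n$ list, in order of evaluation, the arguments of the exponentials and the values of the logarithms. Consider the rings of analytic germs on $\mathbb R^6$
$$\mathcal R_i=\mathbb R[d_j,e^{d_j},u_l,e^{u_l}:j\le6,\ l\le i].$$
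One of $u_i,e^{u_i}$ has the form $P_1/P_2$ with $P_1,P_2\in\mathcal R_{i-1}$ and $P_2(\bar d)\ne0$. The given expression is such a quotient from $\mathcal R_n$. It therefore suffices to show that restriction to $T$ is injective on every $\mathcal R_i$.

Let $V_i$ be spanned by $V_0$ and the restrictions of $u_1,\dots,u_i$. Each step raises td by at most one, so $\delta(V_i)\le\delta(V_{i-1})$. Lemma 1 gives
$$\operatorname{td}(\mathcal R_i|_T)=6+\dim V_i .$$
A surjection of finitely generated $\mathbb R$-domains is injective if it does not lower td. This settles $i=0$. Assume injectivity for $i-1$. There are two cases.

(i) $V_i\ne V_{i-1}$. Then $\operatorname{td}(\mathcal R_i|_T)=\operatorname{td}\mathcal R_{i-1}+1\ge\operatorname{td}\mathcal R_i$, as required.

(ii) $V_i=V_{i-1}$. Then $ku_i=L$ on $T$, where $k\ge1$ is an integer and $L$ is a constant plus an integer combination of the $d_j$ and $u_1,\dots,u_{i-1}$. After clearing denominators, one of the identities $ku_i=L$ and $e^{ku_i}=e^L$ says that an element of $\mathcal R_{i-1}$ vanishes on $T$. By the induction hypothesis, that identity holds near $\bar d$ in $\mathbb R^6$, and hence both do. Thus $\mathcal R_i$ is algebraic over $\mathcal R_{i-1}$, and restriction again preserves td. ∎

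**Lemma 3.** *Let $\alpha$ be irrational, and fix a terminating procedure. For almost every $\bar d\in T$, its outputs are analytic near $\bar d$ in $\mathbb R^6$. If it outputs an initial guess from which Newton's method breaks down at $\bar d$, then the method breaks down for all nearby data.*

*Proof.* Only countably many expressions can be formed using $p$, the rationals and the constants of the procedure. Take one of them, and a connected component of the part of $T$ in its domain. Either its zeros form a null subset of the component, or it vanishes on the whole component. In the latter case it vanishes near the component in $\mathbb R^6$, by Lemma 2.

So for almost every $\bar d\in T$, each of these expressions that is defined at $\bar d$ has constant sign ($+$, $0$ or $-$) near $\bar d$. The procedure makes finitely many tests at $\bar d$, and hence follows the same path for nearby data. Its outputs there are fixed expressions.

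Up to and including the first singular iterate, the Newton iterates are expressions too. A difference that vanishes at $\bar d$ therefore vanishes nearby. ∎

**Theorem 4.** *Let $1<\alpha<2$. There is a terminating procedure returning a point $v_0(d)$ from which Newton's method for (4) converges to $v^*$ for every nondegenerate $d\in(-2,2)^6$ if and only if $\alpha$ is rational.*

*Proof.* Suppose that $\alpha$ is irrational and that such a procedure exists. Choose $\bar d$ as in Lemma 3, and set
$$d(t)=\bar d+t(0,0,0,1,1,1).$$
The zeros of $A$ and $B$ are now $m$ and $m+t$. By (4), $g^*>0$ implies $m<x^*<y^*<m+t$, and $g^*<0$ implies the reverse inequalities. Also $g^*=0$ implies $t=0$. Hence $g^*$ has the sign of $t$.

Choose $t_1>0$ so small that $v_0(d(t))$ is continuous on $[-t_1,t_1]$ and $d(t)$ is nondegenerate there for $t\ne0$. By assumption there is no breakdown for $t\neq0$. By Lemma 3 there is then none for $t=0$.

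On the other hand, the iteration converges at $t=\pm t_1$. So for large $k$, the continuous function $t\mapsto g_k=y_k-x_k$ has opposite signs at the two endpoints. It has a zero, which is a breakdown. This is a contradiction.

Now let $\alpha$ be rational. Then $N$ and $v^*$ are semialgebraic. By Tarski's quantifier elimination [14], each test in the following algorithm amounts to finitely many sign tests of polynomials.

**Algorithm A (Initial Guess for Rational $\alpha$)**

1. If $d$ is degenerate, return any point.
2. Otherwise enumerate the points $v\in\mathbb Q^2$. Return the first one such that every $u$ with $\|u-v^*\|\le\|v-v^*\|$ is regular and satisfies $\|N(u)-v^*\|\le\frac12\|u-v^*\|$.

Step 2 halts by the local quadratic convergence of Newton's method, and the iteration converges from the returned point. ∎

## 4 Failure on Open Sets

Theorem 4 relies on an iterate landing exactly on a singular line. We now study failure that survives perturbation.

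**Lemma 5.** *If the $d_j$ are distinct, then preimages under $N$ of null sets are null, and preimages of nowhere dense sets are nowhere dense.*

*Proof.* By analyticity and the inverse function theorem, it suffices to show that $\det DN\not\equiv0$ on each component of the regular set. Differentiating (5) gives
$$\det(\nabla^2E)\det DN=t_A(t_B+t_g)+t_Bt_g,$$
where $t_A=A''(x)(x^+-x)$, $t_B=B''(y)(y^+-y)$ and $t_g=\phi''(g)(g^+-g)$.

Each component has a vertical or horizontal side. By symmetry, suppose that it lies on $x=d_1$. Put $H(y)=B(y)+\phi(y-d_1)$ and $\Psi(y)=\phi(y-d_1)-A(d_1)$. As we approach an interior point of this side, $t_B$ and $t_g$ stay bounded, and
$$t_B+t_g\to-\frac{HH''}{H'},\qquad J-A(x)\to\frac{\Psi H'-\Psi'H}{H'} .$$
The functions $1$, $y$ and $\phi(y-d_j)$ are linearly independent on any interval, since their branch points are distinct. Hence both limits are nonzero for a suitable $y$. Finally, $t_A=(A''/A')(J-A)$ and $|A''/A'|\to\infty$, so the right-hand side of the determinant identity is unbounded. ∎

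### 4.1 The case $\alpha>3/2$

Concavity of $t^{\alpha/2}$ gives the usual inequality behind reweighted least squares:
$$\frac{|u^+|^\alpha-|u|^\alpha}\alpha\le\phi(u)(u^+-u)+\frac{\phi'(u)}{2p}(u^+-u)^2\qquad(u\ne0).$$
Summing over the seven differences $u$ and using (5), we obtain
$$E(v^+)\le E(v)-\Big(1-\frac1{2p}\Big)\sum_u\phi'(u)(u^+-u)^2. \tag{9}$$
The next statement follows the standard argument for Weiszfeld's method [10]. We include it to mark the threshold.

**Proposition 6.** *If $\alpha>3/2$ and the $d_j$ are distinct, Newton's method converges to $v^*$ from almost every starting point.*

*Proof.* By Lemma 5, almost every orbit is regular. By (9), such an orbit is bounded and $v_{k+1}-v_k\to0$. Its limit set is therefore connected and consists of fixed points of $N$. A fixed point is $v^*$, the minimizer of $E$ on a singular line, or a crossing of two lines. These are finitely many, so $v_k$ converges to some $\bar v$.

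Put $J_u=\phi(u)+\phi'(u)(u^+-u)$, so that (5) reads $\sum_uJ_u\nabla u=(1,1)$. If $u(\bar v)\ne0$, then $J_u\to\phi(u(\bar v))$. At most two differences vanish at $\bar v$, and their gradients are independent, so their $J_u$ converge too. Since $u^+=-\rho u+J_u|u|^q/p$, a nonzero limit would give $|u^+/u|\to\infty$, contradicting $u\to0$. Hence $\nabla E(\bar v)=0$. ∎

### 4.2 The case $\alpha<3/2$

We first study orbits near the minimizer for data in $T$.

**Lemma 7.** *Let $\alpha<3/2$. There is $\tau>0$, depending only on $\alpha$, with the following property. For $d\in T$ and $\ell=\min_j|m-d_j|$, the set $\Lambda$ of points whose whole orbit satisfies $\|v_k-v^*\|\le\tau\ell$ is nowhere dense.*

*Proof.* Translate and rescale so that $m=0$ and $\ell=1$. This changes only the constant terms of $A$ and $B$, whose values are not used below. Write $\nu=\|v\|$.

For $|x|,|\xi|\le\frac12$ we have $|A''(\xi)|\le CA'(x)$ and $A'(x)\le C$, and likewise for $B$. Here $C$ depends only on $p$. Thus $|n_A|,|n_B|\le C\nu^2$, and (6) gives
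$$\nu^+\le C(\nu^2+|g|),\qquad |g^++\rho g|\le C|g|^q(\nu^2+|g|). \tag{10}$$
Fix $\eta>0$ with $C\eta<(\rho-1)/4$. Suppose that $\nu\le\tau$, $g\ne0$ and $\nu^2\le\eta|g|^p$. For small $\tau$, (10) yields
$$|g^+|\ge\tfrac{1+\rho}2|g|,\qquad (\nu^+)^2\le2C^2\big(\tau^2\eta+(2\tau)^{2-p}\big)|g|^p\le\eta|g^+|^p .$$
So $|g|$ grows geometrically until $\nu>\tau$. After decreasing $\tau$ and enlarging $C$, it follows that on $\Lambda$
$$|g|^p\le\nu^2/\eta,\qquad |g|\le C\nu^4,\qquad \nu^+\le C\nu^2\le\nu/2. \tag{11}$$

By (11) and Lemma 5, it suffices to show that the closed set $\Lambda'=\Lambda\cap\{\nu\le\tau'\}$ has empty interior for some $\tau'>0$. Note that $N(\Lambda')\subseteq\Lambda'$. From now on $\tau'$ is small, and it and the constants may depend on $d$. On $\Lambda'$, Taylor's formula and (11) give
$$n_B-n_A+\rho g=\frac12\Big(\frac{B''(0)}{B'(0)}-\frac{A''(0)}{A'(0)}\Big)x^2+O(\nu^3).$$
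Since $d\in T$, we get $|J|\ge c\nu^2$ with $c>0$.

For $g\ne0$, put $\mu=q(g^+/g-1)$. We claim that $|\mu|\ge q/2$ on $\Lambda'$. Otherwise $\frac12<g^+/g<\frac32$, and (6) and (11) give
$$|J|\le C|g^+|^p\le C'(\nu^+)^2\le C''\nu^4,$$
which is impossible for small $\nu>0$.

Differentiating (5) along a tangent vector $\dot v$ gives
$$\dot x^+=a\dot J+O(\nu\|\dot v\|),\qquad \dot y^+=-b\dot J+O(\nu\|\dot v\|),\qquad \dot g^+=\mu\dot g+r\dot J .$$
Thus $(a+b+r)\dot J=-\mu\dot g+O(\nu\|\dot v\|)$, and $r/(a+b+r)$ is small. If $\|\dot v\|\le2|\dot g|$, we obtain
$$|\dot g^+|\ge\tfrac34|\mu\dot g|\ge\tfrac q4|\dot g|,\qquad \|\dot v^+\|\le\tfrac54|\mu\dot g|\le2|\dot g^+| .$$

Call an arc in $\Lambda'$ *steep* if its tangents satisfy $0<\|\dot v\|\le2|\dot g|$. Its *height* is the length of the interval covered by $g$. Every steep arc has an open subarc of at least half its height on which $g\ne0$. The image of this subarc is steep, with at least $q/8$ times the original height.

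If $\Lambda'$ had interior, it would contain a vertical segment, which is steep. Then $N^k(\Lambda')$ would contain an arc of height at least $c(q/8)^k$ for every $k$. This contradicts the uniform quadratic decay in (11). ∎

Next we examine data near $d^0=(0,0,-1,-1,-1,1)$, the limit of (7), whose minimizer is the origin. Let $\epsilon=\|d-d^0\|$ and $\nu=\|v\|+\epsilon$ be small. Write $A=A_0+A_1$, where
$$A_0(x)=\phi(x-d_1)+\phi(x-d_2),\qquad A_1(x)=\phi(x-d_3)-1 .$$
Then $A_0=A_0'\cdot(x+O(\epsilon))/p$, while $A_1,n_B=O(\nu)$, $a,r=O(\nu^q)$ and $b=1/(3p)+O(\nu)$. It follows that $n_A=x-A_0/A_0'+O(\nu^{1+q})$ and $J=O(\nu)$. Hence (6) gives
$$N(v)=-\rho v+O(\epsilon+\|v\|^{1+q}), \tag{12}$$
locally uniformly in $p\in(0,1)$.

**Lemma 8.** *There is $\alpha_1<3/2$ such that the following holds for each $\alpha\in(1,1.05]\cup(\alpha_1,3/2)$. There are a square $Q=\{\|v\|\le R\}$ and an open set $O$ disjoint from $Q$ such that:*

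(a) *for $d=d^0$, we have $\|N(v)\|>\|v\|$ on $Q\setminus\{0\}$;*

(b) *for all exponents and data near $(\alpha,d^0)$, we have $N(\partial Q\cup O)\subseteq O$.*

*Proof.* We derive estimates at regular points and extend them by continuity. There are two cases.

(i) $p\le0.05$. Take $R=1/4$ and $O=\{\|v\|>1.15\}$. With $\hat v=qv+pv^+$, the equations (5) become
$$\sum_{j\le3}\frac{\hat x-d_j}{|x-d_j|^q}+\frac{\hat x-\hat y}{|g|^q}=1,\qquad \sum_{j\ge4}\frac{\hat y-d_j}{|y-d_j|^q}+\frac{\hat y-\hat x}{|g|^q}=1. \tag{13}$$

Let $d=d^0$ and $v\in Q$. With $J_1=A_1(x)+A_1'(x)(x^+-x)$, we have
$$\hat x=\tfrac12|x|^q(J-J_1),\qquad \hat y-\hat x=|g|^qJ .$$
For $|t|\le1/4$, the derivatives $\phi'(t\pm1)$ lie in $[4p/5,4p/3]$. Put $\Sigma=0.4\|v\|+\|v^+\|$. Since $A_1(0)=B(0)=0$, the mean value theorem gives $|J_1|\le\frac43p\Sigma$ and $|J|\le4p\Sigma$. Therefore
$$q\|v\|-p\|v^+\|\le\|\hat v\|\le\big(4\cdot2^{-q}+\tfrac83\,4^{-q}\big)p\Sigma\le2.8\,p\Sigma .$$
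This yields
$$\|v^+\|\ge\frac{1-2.12p}{3.8p}\|v\|\ge4.7\|v\|.$$
So (a) holds and $N(\partial Q)\subset O$. By compactness, this inclusion persists under perturbation.

Now let $\epsilon=\|d-d^0\|\le0.01$, $p\le0.055$ and $M=\|v\|\ge1.15$. By (13), the smaller coordinate of $\hat v$ is at least $-1-\epsilon$. If the larger coordinate exceeds $1+\epsilon$, then all terms in its equation are nonnegative. The three denominators in its sum are at most $M+1+\epsilon$, and its three $d_j$ add up to at most $-1+3\epsilon$. So that coordinate is at most $(M+4\epsilon)/3$.

In all cases $\|\hat v\|\le0.88M$. Hence $\|v^+\|\ge(q-0.88)M/p\ge1.1M$, which proves (b).

(ii) $p$ close to $1/2$. First take $p=1/2$ and $d=d^0$. By (12), $v^+=-v+o(\|v\|)$. For the four differences that are close to $\pm1$, Taylor's formula lets us replace the factor $1/(2p)=1$ in (9) by $3/4$. Thus $E(v^+)\le E(v)-c\|v\|^2$ for small $v$.

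A small sublevel set $P$ of this $E$ is therefore a compact neighborhood of $0$ with $N(P)\subset\operatorname{int}P$. This inclusion persists for $p$ near $1/2$. By (12), we may take $P$ so small that also $\|N(v)\|\ge\|v\|/2$ on $P$ for all such $p$.

Fix one such $p<1/2$. By (12), choose $R$ so that $\{\|v\|\le3R\}\subset P$ and $\|N(v)\|>\|v\|$ for $0<\|v\|\le3R$. Then $N$ maps the compact set $P\cap\{\|v\|\ge R\}$ into $O=(\operatorname{int}P)\setminus Q$. This also persists under perturbation. ∎

Let $T_s$ be the set of $d\in T$ with $\|d-d^s\|<s^2$ and $|m|<s^2$. It is a nonempty open subset of $T$.

**Lemma 9.** *Let $\alpha$ and $Q$ be as in Lemma 8. For sufficiently small $s$ and $d\in T_s$, the points whose orbits stay in $Q$ form a meager set.*

*Proof.* Below, $o(1)$ refers to $s\to0$ and is uniform over $T_s$. By Lemma 5, we may discard the orbits that break down.

By (12), Lemma 8(a) and compactness, $\|N(v)\|>\|v\|$ on an annulus $Cs\le\|v\|\le R$. An orbit that meets this compact annulus leaves $Q$. So an orbit staying in $Q$ has $\|v_k\|\le Cs$, and thus $J=O(s)$, at every step. Then $|g^+|\ge\rho|g|-C's|g|^q$, and boundedness forces $g_k=O(s^{1/p})$.

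The variables $X=x/s$ and $G=g/(3ps)^{1/p}$ are therefore uniformly bounded. Let $h$ be the continuously extended Newton map of $f(X)=\phi(X+1)+\phi(X-1)$. In (6) we now have
$$n_A/s\to h(X),\qquad n_B/s,\ g/s,\ a,\ r\to0,\qquad b\to1/(3p).$$
Consequently,
$$X^+=h(X)+o(1),\qquad G^+=-\rho G-\big(h(X)+o(1)\big)|G|^q/p. \tag{14}$$
On compact sets avoiding $X=\pm1$ and $G=0$, these limits also hold for first derivatives.

The map $h$ is odd, and $h(1)=1$. Strict convexity of $f$ on $[0,1)$ gives $0<h(X)<X$ on $(0,1)$. For $X>1$, the Cauchy–Schwarz inequality gives
$$h'=ff''/(f')^2\le-\rho .$$
Define $X_1>1$ by $h(X_1)=-1$. We distinguish two cases.

(i) *$|X_k|\le X_1$ for some $k$.* From then on $|X|\le1+o(1)$. Fix small neighborhoods of $1$ and $-1$, independent of $s$. By (14), the orbit cannot jump from one to the other.

Nor can it stay near $1$ forever. There $A(x)\ge cs^p$, while $J=O(s)$ and $a\ge|x-d_2|^q/(3p)$. Hence
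$$x-x^+=a(A(x)-J)\ge c's^p|x-d_2|^q .$$
So $x_k$ would decrease to $d_2$. But for $x_k$ close enough to $d_2$, this step exceeds $x_k-d_2$. The same argument applies near $-1$.

The orbit thus enters a fixed interval $[-\xi,\xi]$ with $\xi<1$. On it $|h(X)|\le\theta|X|$ for some $\theta<1$. So eventually $X_k=o(1)$ for all later $k$. Since $m,g=o(s)$ and $\ell/s\to1$, the orbit enters the set $\Lambda$ of Lemma 7. By Lemma 5, the starting points of such orbits form a meager set.

(ii) *$|X_k|>X_1$ for all $k$.* Then $|h(X_k)|>1$, and $X_k$ alternates in sign. If $G_kX_k<0$, then (14) gives $G_{k+1}X_{k+1}<0$ and $|G_{k+1}|\ge\rho|G_k|$. This would continue forever, contradicting boundedness.

Hence $G_kX_k>0$ for all $k$. So $G_k$ alternates too, which by (14) requires $|G_k|^p\ge(1-o(1))/q\ge1$. The orbit therefore alternates between a fixed rectangle $\mathcal C=[X_1,C]\times[1,C]$ and $-\mathcal C$.

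The limit map in (14) is odd, and on $\mathcal C$ it equals $-\Phi$, where
$$\Phi(X,G)=\big(-h(X),\ \rho G+h(X)G^q/p\big).$$
Consider a $\Phi$-orbit that stays in $\mathcal C$. Since $-h'\ge\rho>1$, its first coordinate is always the unique fixed point $X_*$ of $-h$ in $(1,\infty)$. The ratio of successive second coordinates is then $\rho-X_*G^{-p}/p$, which is strictly increasing in $G$. So $G$ must always equal the value $G_*$ at which this ratio is $1$.

At $(X_*,G_*)$, the derivative of $\Phi$ is triangular, with diagonal entries $-h'(X_*)>1$ and $2q>1$. Hence there are a norm and a convex open neighborhood $U$ of this point such that, for small $s$, the map (14) expands distances by a fixed factor on $U$ and on $-U$.

For small $s$, every orbit of case (ii) lies in $U\cup(-U)$. Otherwise, letting $s\to0$ along a subsequence would produce a $\Phi$-orbit in $\mathcal C$ that starts outside $U$. By expansion, at most one such orbit starts in $U$ and at most one in $-U$. So case (ii) contributes at most two points. ∎

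We now let a procedure return a center and a positive radius, which define an open square $D(d)$. A pair $(d,v_0)$ is *admissible* if $v_0\in D(d)$.

**Theorem 10.** *Let $\alpha\in(1,3/2)$ be irrational. There is $\gamma>0$, depending only on $\alpha$, such that every terminating procedure returning a square $D(d)$ has the following properties.*

(a) *For every $K$, there is a nonempty open set of admissible pairs on which $\sup_{k\ge K}\|v_k-v^*\|\ge\gamma$.*

(b) *If $\alpha\le1.05$ or $\alpha>\alpha_1$, there is a nonempty open set of admissible pairs on which $\limsup_k\|v_k-v^*\|\ge\gamma$.*

*Proof.* (a) Fix a nonempty open subset of $T$ on which $\ell\ge\ell_0>0$, and choose $\bar d$ in it as in Lemma 3. By Lemmas 5 and 7, some $v_0\in D(\bar d)$ lies outside $N^{-K}(\Lambda)$. Thus $\|v_k-v^*\|>\tau\ell_0$ for some $k\ge K$. By continuity, this inequality and admissibility persist near $(\bar d,v_0)$.

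(b) Take $s$ small, and choose $\bar d\in T_s$ as in Lemma 3. Choose a ball $W$ about $\bar d$ and an open square $D$ such that all pairs in $W\times D$ are admissible. We may assume that Lemma 8(b) applies on $W$, and that $\|v^*\|\le R/2$ there.

Suppose first that $v_k\in\partial Q$ for some $k$ and some pair in $W\times D$. Then $v_{k+1}\in O$ for all nearby pairs, and their orbits remain in $O$, outside $Q$.

Otherwise, for each $k$ the connected set $v_k(W\times D)$ lies entirely inside or entirely outside $Q$. By Lemmas 5 and 9 and Baire's theorem, some orbit with data $\bar d$ and starting point in $D$ is outside $Q$ infinitely often. So every orbit from $W\times D$ is outside $Q$ infinitely often.

In both cases $\limsup_k\|v_k-v^*\|\ge R/2$ on a nonempty open set. ∎

By Lemma 5, almost all orbits in these open sets are regular. So the failure cannot be repaired by changing the iteration on the singular lines.

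Finally, we consider programs that, like (2), take $\alpha$ and $\beta$ as inputs. The program may choose the number of digits in its output.

**Corollary 11.** *Suppose that a procedure halts for all inputs $\alpha\in(1,2)$, $\beta>1$ and six gray levels in $(0,255)$, and returns two rational gray levels as an initial guess. Then Newton's method fails to converge to the minimizer on a nonempty open set of inputs with $\alpha<1.05$.*

*Proof.* Normalize with $c=128$, and consider the analytic hypersurface of triples $(\alpha,\beta,d)$ with $d\in T$. Suppose that an expression in these eight variables vanishes on an open piece of it. By Lemma 2, it vanishes nearby whenever $\alpha$ is irrational, and hence everywhere nearby by continuity.

As in Lemma 3, the output is therefore continuous near almost every point of the hypersurface. By Fubini's theorem, we can choose such a point with $\alpha<1.05$ and $d\in T_s$, where $s$ is small. Being rational, the output is a constant pair $(\xi,\zeta)$ near this point.

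If $\xi=\zeta$, the method breaks down at all nearby nondegenerate inputs. These form a nonempty open set, as the data $d(t)$ in the proof of Theorem 4 show.

If $\xi\ne\zeta$, let $c$ vary as well. The normalized guess is $v_0=((\xi-c)/\sigma,(\zeta-c)/\sigma)$, and $(c,\sigma)\mapsto v_0$ is a local diffeomorphism. So $(\alpha,d,v_0)$ ranges over an open set and determines the input through a continuous open map. Since Lemma 8(b) allows the exponent to vary, the proof of Theorem 10(b) applies with $W$ a ball in the variables $(\alpha,d)$. It gives the required open set. ∎

## 5 Conclusions

The guarantee of Chan, Ho and Nikolova rests on testing whether the restored pixel equals one of its neighbors. For two adjacent pixels and irrational $\alpha$, no terminating elementary procedure can test whether the restored values coincide, and none can guarantee convergence of the undamped Newton method. For each fixed rational $\alpha$ a procedure exists, although we make no claim that it is efficient. Methods with damping or a line search are not covered by our negative results.

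Two questions remain open. For $1.05<\alpha\le\alpha_1$ we have proved only part (a) of Theorem 10. Also, our open-set results use a perturbed or rounded guess. For irrational $\alpha<3/2$, we do not know whether an exact real guess can confine the failure in Theorem 4 to a null set.
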